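# Capacities Cost Passes: Lower Bounds for Streaming Balanced Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced clustering asks for $k$ clusters of at most $L$ points each. Using mapping coresets, Bateni, Bhaskara, Lattanzi and Mirrokni gave constant-factor approximations for it in a constant number of passes or rounds. We ask how small the constant can be for the $k$-center objective, in general metrics and with centers taken from the input.

Without size bounds, one pass and very little memory give ratio $2+\epsilon$. With size bounds, we show that the threshold moves to 3. For fixed $k\ge5$ and $r$, every $r$-pass algorithm with ratio below 3 needs $\Omega(n^{1/r})$ bits, even if it may open $2k-5$ centers. For fixed $k$ and polynomially bounded distances, ratio $3+\epsilon$ takes two passes and polylogarithmic memory, and ratio $2+\epsilon$ takes $r$ passes and memory $n^{O(k/r)}\operatorname{polylog} n$.

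The same threshold appears when the centers are given and only the assignment is sought. Here a mapping gives ratio 3. For fixed $r$ and $\delta>0$, we show that any better ratio needs $\Omega(n^{2/(r+1)-\delta})$ bits, already with $O(\log n)$ centers, and that this exponent is optimal. Pass counts exclude a final pass that writes the labels.

## 1 Introduction

Clustering a large data set often comes with a bound on the cluster sizes, for instance because each cluster will be stored on one machine. Bateni, Bhaskara, Lattanzi and Mirrokni [4] introduced *mapping coresets* for this setting. They move every point to a nearby representative, solve the problem on the weighted representatives, and carry the solution back along the map. This turns a space-efficient sequential $\alpha$-approximation into a streaming or MapReduce algorithm with ratio $32^t\alpha$, where $t$ is the number of levels of compression.

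They interpret this as evidence that capacities obstruct approximation but not parallelization. Up to constant factors, their theorems establish this. Could a better construction remove the constant, so that balanced $k$-center has the same streaming guarantee as ordinary $k$-center?

We show that it cannot. Even with five clusters and unlimited computation, an algorithm with polylogarithmic memory needs $\Omega(\log n/\log\log n)$ passes to get below ratio 3. Ordinary $k$-center reaches $2+\epsilon$ in one pass [11, 17].

### 1.1 Our contributions

A balanced clustering algorithm must choose centers and assign points to them. We prove a lower bound for each task, together with algorithms that show how tight the bounds are. Table 1 summarizes the results.

| Problem | Ratio | Memory with $r$ passes |
|---|---|---|
| $k$-center, no size bound | $2+\epsilon$ | polylog $n$, with $r=1$ [11, 17] |
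| $L$-balanced $k$-center | $3+\epsilon$ | polylog $n$, with $r=2$ (Theorem 3) |
| | in $(2,3)$ | $n^{\Theta(1/r)}$ (Theorems 2 and 3) |
| | below 2 | $\Omega(n/r)$ (folklore) |
| Assignment to given centers | 3 | $k$ counters, with $r=1$ (mapping) |
| | in $[1,3)$ | $n^{2/(r+1)\pm\delta}$ (Theorems 8 and 9) |

Table 1: Bounds for fixed $r$. The first four rows assume a fixed $k\ge5$ and polynomially bounded distances, and the constants in $\Theta(1/r)$ depend on $k$. The last row takes $k=\Theta(\log n)$, with a constant depending on $r$ and $\delta$.

**Techniques.** A lower bound above 2 has to defeat two easy strategies. Any member of an optimal cluster serves that cluster at twice the optimal radius, and sampling finds members of all large clusters. Likewise, any cover of the input by balls of the optimal radius contains good substitutes for all the optimal centers [10].

Our instance therefore has one tiny cluster, which absorbs the overflow of several slightly overfull groups. Its members are hidden among decoys, and so is the one other location that covers its center. Decoys are labeled by guessed paths in a pointer-chasing game, and adjacency depends on which path goes wrong first.

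For given centers, we represent a pointer by the set of centers that are full. Each table of the game is written into the input through its Fourier coefficients. With $m$ pointer values, a further step then enlarges the instance by about $\sqrt m$ rather than $m$, which yields the exponent $2/(r+1)$.

### 1.2 Related work

**Coresets.** Esfandiari, Mirrokni and Zhong [8] gave streaming algorithms for Euclidean balanced $k$-median and $k$-means with a small violation of the capacities. Coresets for these objectives are now well understood [20, 21]. In particular, Prabhu, Schwiegelshohn and Shyam [20] show that capacities increase the size of Euclidean $(1+\epsilon)$-coresets by a power of $k$. Our separation is for $k$-center, holds at constant ratios, and is polynomial in $n$.

**Capacitated clustering.** Khuller and Sussmann [15] gave a sequential 6-approximation for balanced $k$-center. A ratio below 3 is NP-hard for non-uniform capacities [6]. Goyal and Jaiswal [10] obtain ratio 2 in time $k^{O(k)}n^{O(1)}$ when centers may be repeated, and our algorithms use their covering idea. For uniform capacities, the only streaming barrier we know of in earlier work is the ratio 2 inherited from the unconstrained problem.

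**Multi-pass algorithms.** Trade-offs of the form $n^{\Theta(1/r)}$ are known for selection [12, 18] and low-dimensional linear programming [2]. Set cover has related trade-offs [3, 5]. Lower bounds for matching [13] and load balancing [1] concern edge streams, with memory measured against the number of vertices. In our assignment instances the memory needed is exponential in the number of centers.

### 1.3 Organization

Section 2 defines the model and recalls pointer chasing. Section 3 states the main theorem and gives the algorithms that complement it. Section 4 proves the main theorem. Section 5 treats assignment to given centers.

## 2 Preliminaries

The input is a multiset $V$ of $n$ points from a metric space $(M,d)$, streamed in the same order in every pass. The values $n,k,L$ are known, and $n\le kL$.

**Definition 1** ($L$-balanced $k$-center). *Choose at most $k$ distinct elements of $V$ as centers and assign every point to a center, with at most $L$ points per center. Minimize the radius, which is the largest distance from a point to its center. The optimum is denoted* OPT.

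Copies of a point count as distinct elements, and a center need not be assigned to itself. The $\ell_p$ objective replaces the radius by the $\ell_p$ norm of the distances.

**Definition 2** ($r$-pass approximation). *An $r$-pass algorithm has ratio $c$ if, with probability at least $2/3$, its memory after $r$ passes specifies centers that admit a balanced assignment of radius at most $c\cdot\mathrm{OPT}$.*

Our algorithms also produce the assignment, in one extra *labeling pass* that outputs each point's center as the point arrives. They only query distances between stored points. Their memory is counted in words, each holding a point or a number. Our lower bounds count bits. They allow full knowledge of $M$, unlimited computation and free randomness.

Write $\Delta(X\mid H)$ for the total variation distance between the uniform distribution and the law of $X$ given $H$. Suppose that $X_1,\dots,X_m$ are independent and uniform given $S$, and that $\Pi$ is a string of $C$ bits. Then $\sum_x I(X_x;\Pi\mid S)\le C$, so the inequalities of Pinsker and Jensen give

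$$\frac1m\sum_{x=1}^m\mathbb E\,\Delta(X_x\mid S,\Pi)\le\sqrt{C/m}.\tag{1}$$

In *pointer chasing*, step 0 is a value $a_0\in[m]$. For $1\le j\le h$, step $j$ is a table $f_j$ indexed by $[m]$. The entries lie in $[m]$, except that those of $f_h$ may lie in any finite set. All values are independent and uniform, and $a_j=f_j(a_{j-1})$.

Each step is owned by one player, and consecutive steps have different owners. Players may have private coins. They write messages of fixed lengths on a blackboard, in a fixed order. The following lemma is the standard argument of [12, 19], in the form we need.

**Lemma 1.** *Suppose the transcript $\Pi$ has $C$ bits and splits into consecutive phases $0,\dots,h$, such that the owner of step $j$ is silent in phase $j$. Then*
$$\mathbb E\,\Delta(a_h\mid\Pi,a_0,\dots,a_{h-1})\le h\sqrt{C/m}.$$

*Proof.* Let $H_j$ consist of phases $0,\dots,j$ and the values $a_0,\dots,a_{j-1}$. Put $e_j=\mathbb E\,\Delta(a_j\mid H_j)$, so that $e_0=0$.

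Given $H_{j-1}$, the players' inputs and coins are independent across players, because each message and each pointer constrains only one player. Moreover, $a_{j-1}$ and phase $j$ are then determined by players other than the owner of step $j$. Conditioning on them leaves the law of $f_j$ unchanged.

Set $\delta(x)=\Delta(f_j(x)\mid H_{j-1})\in[0,1]$. Then
$$e_j=\mathbb E\,\delta(a_{j-1})\le e_{j-1}+\frac1m\sum_x\mathbb E\,\delta(x)\le e_{j-1}+\sqrt{C/m},$$
where the last step is (1) with $S=(a_0,\dots,a_{j-2})$. □

## 3 The threshold at three

Our main theorem is the following.

**Theorem 2.** *Let $k\ge5$ and $r\ge1$. Every $r$-pass algorithm with ratio below 3 for $L$-balanced $k$-center on streams of at most $n$ points uses*
$$\Omega\!\left(\frac{(n/2k)^{1/r}}{rk(r+k)^2}\right)$$
*bits. This holds in a fixed metric space with $O(n^3)$ points. It holds even if the algorithm may open $2k-5$ centers from the input, with repetitions, while* OPT *uses $k$.*

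**Remark.** The number $2k-5$ is nearly the largest possible when repetitions are allowed. As in [4, Theorem 13], one can split the clusters of an unconstrained $(2+\epsilon)$-approximation into at most $2k$ clusters of size at most $L$, here keeping their centers.

For fixed $k$, both the constant 3 and the form of the trade-off are right.

**Theorem 3.** *Fix $k\ge2$ and $\epsilon>0$, and assume that nonzero distances lie in $[1,n^{O(1)}]$. Then $L$-balanced $k$-center admits:*

1. *ratio $3+\epsilon$ in two passes with $\operatorname{polylog} n$ words;*
2. *for every $j\ge1$, ratio $2+\epsilon$ in $2j+1$ passes with $n^{k/j}\operatorname{polylog} n$ words.*

**Corollary 4.** *Fix $k\ge5$ and $c\in(2,3)$, and assume polynomially bounded distances. To achieve ratio $c$ with polylogarithmic memory, $\Theta(\log n/\log\log n)$ passes are necessary and sufficient.*

For completeness, we recall why a ratio below 2 needs $\Omega(n/r)$ bits even without size bounds. For $i\ne j$ let $d(u_i,u_j)=d(u_i,v_j)=1$, and let all other distances be 2. Alice streams $u_i$ for $i\in A$. Bob streams $v_i$ for $i\notin B$, together with two extra $v$'s. The centers of radius 1 are exactly the $u_i$ with $i\in A\cap B$, so the linear bound for set disjointness [14] applies. Adding $k-1$ remote points handles any fixed $k$.

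### 3.1 Algorithms in the streaming model

We prove Theorem 3. Run the algorithm below in parallel for $R=0$ and for the $O(\log n)$ relevant powers of $1+\epsilon/3$. Abort any run that exceeds its memory. Every run verifies its solution, and we return the best one. It thus suffices to analyze a run with $\mathrm{OPT}\le R\le(1+\epsilon/3)\mathrm{OPT}$.

**Lemma 5.** *Let $\rho\ge1$, and suppose that every point is within $\rho R$ of $S\subseteq V$. Let $Q$ be a uniformly random set of $\min\{n,40k^3\}$ elements of $V$. With probability at least $0.9$, some solution of radius at most $(1+\rho)R$ has all its centers in $S\cup Q$.*

*Proof.* We may assume $Q\ne V$. Call an optimal cluster *large* if it has more than $L/k\ge n/k^2$ points. The number of its sampled members has mean at least $40k$ and variance at most its mean. By Chebyshev's inequality and a union bound, with probability at least $0.9$ every large cluster has at least $k$ sampled members.

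Move the center of each small cluster to its nearest point of $S$, and merge clusters that now share a center. A merged cluster has at most $k\cdot L/k=L$ points and radius at most $(1+\rho)R$. Then give each large cluster, as its center, a sampled member that is not yet a center. Its radius is at most $2R$. □

We draw $Q$ in the first pass. Once $S$ is known, one more pass finds the solution. For every set $T$ of at most $k$ candidates and every $U\subseteq T$, count the points whose centers of $T$ within distance $(1+\rho)R$ are exactly $U$. A maximum flow on these counts decides whether $T$ is feasible. An integral flow gives quotas for the labeling pass.

For part 1, build $S$ in the first pass by keeping each point that is farther than $2R$ from all points kept so far. Then $|S|\le k$ and $\rho=2$.

For part 2 we need $\rho=1$. We combine element sampling [7] with threshold greedy selection [5]. We may assume $j\le\lceil\log n\rceil$. Put $t=\lceil32(k+\ln(n+1))n^{1/j}\rceil$, start with $S=\emptyset$, and repeat the following two passes $j$ times.

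1. Draw $t^2$ independent samples from the set $U$ of points farther than $R$ from $S$. Stop if $U$ is empty.
2. Add an arriving point to $S$ whenever its ball of radius $R$ contains at least $t$ samples that are still uncovered.

An iteration adds at most $t$ points. It leaves at most $kt$ samples uncovered, since each optimal ball ends with fewer than $t$ of them.

Consider a fixed set of at most $t$ points that leaves more than a fraction $n^{-1/j}/2$ of $U$ uncovered. It misses at least $16(k+\ln(n+1))t$ samples in expectation. By a Chernoff bound, it misses at most $kt$ with probability at most $(n+1)^{-2t}$. There are at most $(n+1)^t$ such sets.

Hence, with high probability, every iteration shrinks $U$ by a factor of at least $2n^{1/j}$, and $U$ ends empty. Since $|S|\le jt$, the samples and counters fit in $n^{k/j}\operatorname{polylog} n$ words. This proves Theorem 3. □

### 3.2 Distributed protocols and other objectives

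The proof of Theorem 2 is a communication argument. It applies unchanged to $k-1$ machines that each broadcast $s$ bits in each of $r$ rounds, with the centers read from the broadcasts. It does not cover MapReduce algorithms that reshuffle the whole input.

The theorem also holds for the $\ell_p$ objective at ratios below $3n^{-1/p}$. Indeed, our instances have $\ell_p$ cost at most $n^{1/p}$, and a solution of cost below 3 has radius below 3.

## 4 Hard instances and analysis

We now prove Theorem 2. Set
$$m=\lfloor(n/2k)^{1/r}\rfloor,\qquad N=m^r,\qquad h=2r-1,\qquad g=k-3,\qquad q=10k^2N.$$
We may assume $m\ge20k$, since otherwise the bound is trivial.

### 4.1 Constructing the instance

**The metric.** A *path* is a sequence $P=(P_0,\dots,P_h)\in[m]^{2r}$. A *label* is a pair $\lambda=(P,\kappa)$ of a path and a *key* $\kappa\in[q]$.

Form a graph with vertices $w_\lambda$, $y_{i,\lambda}$ and *hubs* $o_i$, for all labels $\lambda$ and all $0\le i\le g$. It has three kinds of edges:

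1. $o_i$ is adjacent to every $y_{i,\lambda}$;
2. $w_\lambda$ is adjacent to $y_{i,\lambda}$ for every $i$;
3. $w_\lambda$ is adjacent to $y_{0,\lambda'}$ if the paths of $\lambda$ and $\lambda'$ differ, and their first difference is at an even position.

Let $M$ be the shortest-path metric of this graph. It has $O(kN^2q)=O(n^3)$ points. The graph is bipartite, with the $y$'s forming one side.

**The input.** Take a pointer-chasing instance with steps $0,\dots,h$, whose last table has entries in $[m]\times[q]$. Write $a_h=(x^*,\kappa^*)$. The *true path* is $P^*=(a_0,\dots,a_{h-1},x^*)$, and the true label is $\lambda^*=(P^*,\kappa^*)$.

A label *obeys the odd steps* if $P_j=f_j(P_{j-1})$ for all odd $j<h$ and $(P_h,\kappa)=f_h(P_{h-1})$. A path *obeys the even steps* if $P_0=a_0$ and $P_j=f_j(P_{j-1})$ for all even $j\ge2$. There are $N$ objects of each kind, and $P^*$ is the only path that occurs in both.

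Also draw tables $K_0,\dots,K_g$, each assigning an independent uniform key to every path. The stream has $k-1$ segments:

- first, the set $W$ of all $w_\lambda$ whose label obeys the odd steps;
- then, for each $i=0,\dots,g$, the hub $o_i$ and a multiset $Y_i$, which has two copies of $y_{i,(P,K_i(P))}$ for every path $P$ that obeys the even steps.

Set $L=2N-1$. The stream has $(2k-3)N+k-2\le\min\{n,kL\}$ points.

Let $\mathbb P_0$ be this distribution. Let $\mathbb P_1$ be $\mathbb P_0$ conditioned on the event
$$E=\{K_i(P^*)=\kappa^*\text{ for all }i\},$$
which has probability $q^{-(g+1)}$.

Call the input *clean* if $K_0(P),\dots,K_g(P)$ are pairwise distinct for every $P\ne P^*$ that obeys the even steps. Under $\mathbb P_1$ these keys remain independent and uniform. The input is therefore clean with probability at least $1-Nk^2/(2q)=19/20$.

### 4.2 Comparing costs

**Lemma 6.** *If $E$ holds, then $\mathrm{OPT}\le1$. If the input is clean, then every solution with at most $2k-5$ centers and radius below 3 has a center whose path is $P^*$.*

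*Proof.* Under $E$, use the following $g+3=k$ clusters.

- For each $i$, the hub $o_i$ serves itself and $Y_i$, except for the two copies of $y_{i,\lambda^*}$. This makes $L$ points.
- The point $w_{\lambda^*}$ serves itself and the copies of $y_{i,\lambda^*}$ for $1\le i\le g$. This makes $2g+1\le L$ points.
- One copy of $y_{0,\lambda^*}$ serves both copies and $W\setminus\{w_{\lambda^*}\}$. This makes $N+1\le L$ points.

The first two kinds of cluster clearly have radius 1. For the third, two distinct labels that obey the odd steps have paths that first differ at an even position, so edges of the third kind apply.

For the second statement, we claim that an input point without path $P^*$ is within distance 2 of at most one of $Y_0,\dots,Y_g$.

By bipartiteness, a hub or a point of $W$ is within distance 2 of a $y$ only if the two are adjacent. The hub $o_i$ is adjacent only to $Y_i$. A point of $W$ with path other than $P^*$ violates an even step. It therefore shares no label with a point of any $Y_i$, and can be adjacent only to $Y_0$.

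Now suppose that $y\in Y_i$ and $y'\in Y_j$ are at distance 2, with $i<j$. Their common neighbor in $M$ is some $w_\lambda$. Since $j\ge1$, the label of $y'$ is $\lambda$. The paths of $y$ and $y'$ both obey the even steps, so they cannot first differ at an even position. Hence the edge from $y$ to $w_\lambda$ is of the second kind, and $y$ has label $\lambda$ too. As the input is clean, the common path is $P^*$. This proves the claim.

Each $Y_i$ has $L+1$ points and so needs at least two centers. If no center has path $P^*$, then no center serves two of these sets. The solution then has at least $2(g+1)=2k-4$ centers. □

### 4.3 Hiding the true path

Fix a deterministic $r$-pass algorithm with $s$ bits of memory. Let $\Pi$ list its memory states at the end of every segment of every pass, and put $\gamma=\sqrt{rks/m}$.

Under $\mathbb P_0$, this is the transcript of a two-player protocol. Alice owns the odd steps and streams $W$. Bob owns the even steps, treats the key tables as private coins, and streams the rest. Their $2r$ alternating turns are phases $0,\dots,h$, with Alice speaking in the even ones. Lemma 1 gives

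$$\mathbb E_0\,\Delta(a_h\mid\Pi,a_0,\dots,a_{h-1})\le h\gamma.\tag{2}$$

We must transfer this to $\mathbb P_1$, although $E$ is a very unlikely event.

**Lemma 7.** *For every event $A$ determined by $(\Pi,a_0,\dots,a_h)$,*
$$\mathbb P_1(A)\ge\mathbb P_0(A)-(h+g+1)\gamma.$$

*Proof.* Work under $\mathbb P_0$. Let $H$ consist of $\Pi$, the values $a_0,\dots,a_{h-1}$, and all the even steps.

Once the even steps are fixed, each pointer constrains only the odd steps. Each message constrains either the odd steps or a single key table. Given $H$, therefore, the collection of odd steps and the tables $K_0,\dots,K_g$ are mutually independent.

Given $H$, let $\mu$ be the law of $a_h$, and let $\nu_{i,x}$ be the law of $K_i(a_0,\dots,a_{h-1},x)$. Then
$$\mathbb P_1(A)=q^{g+1}\,\mathbb P_0(A\cap E)=\mathbb E_0\sum_{x,\kappa}\mathbf 1_A(H,x,\kappa)\,\mu(x,\kappa)\prod_{i=0}^g q\,\nu_{i,x}(\kappa).$$

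Put $u=1/(mq)$ and suppress the arguments. We have
$$\mu\prod_i q\nu_i\ \ge\ \min\{\mu,u\}\prod_i\min\{1,q\nu_i\}\ \ge\ \mu-(\mu-u)^+-u\sum_i(1-q\nu_i)^+.$$
Summing over $(x,\kappa)$ and taking expectations gives
$$\mathbb P_1(A)\ge\mathbb P_0(A)-\mathbb E_0\,\Delta(a_h\mid H)-\sum_{i=0}^g\frac1m\sum_x\mathbb E_0\,\Delta\big(K_i(a_0,\dots,a_{h-1},x)\mid H\big).$$

Alice's and Bob's inputs are independent given $(\Pi,a_0,\dots,a_{h-1})$. Further conditioning on the even steps thus leaves the law of $a_h$ unchanged, and (2) bounds the first error term by $h\gamma$.

For each $i$, the $m$ keys in the last sum are independent and uniform given the even steps and $a_0,\dots,a_{h-1}$. By (1), each $i$ contributes at most $\gamma$. □

### 4.4 Wrapping up

Take an algorithm with ratio below 3, and fix its coins so that it succeeds with probability at least $2/3$ under $\mathbb P_1$. Let $A$ be the event that no output center has a path ending in $x^*$. By Lemma 6,
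$$\mathbb P_1(\bar A)\ge\tfrac23-\tfrac1{20}.$$

The transcript determines the centers, and there are fewer than $2k$ of them. So (2) gives $\mathbb P_0(\bar A)\le2k/m+h\gamma$. By Lemma 7,
$$\mathbb P_1(\bar A)\le\tfrac1{10}+(2h+g+1)\gamma\le\tfrac1{10}+(4r+k)\gamma.$$

It follows that $(4r+k)\gamma\ge1/2$, that is,
$$s\ge\frac{m}{4rk(4r+k)^2}.$$
This proves Theorem 2. □

## 5 Assigning points to given centers

Suppose now that $k$ centers are fixed before the stream begins. The algorithm makes $r$ passes and then a labeling pass. With probability at least $2/3$, its labels must respect the bound $L$ and have cost within the stated ratio of the best balanced assignment to these centers. Without size bounds, the labeling pass alone solves this problem exactly.

With size bounds, a mapping gives ratio 3 for every $\ell_p$ objective, using one pass and $k$ counters. Move each point to its nearest center, at total cost at most OPT. The moved instance has a balanced assignment of cost at most $2\,\mathrm{OPT}$, which can be computed from the counters.

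**Theorem 8.** *Fix $r\ge1$ and $\delta>0$. For infinitely many $n$, there is a metric space with $k=O(\log n)$ given centers for which the following holds with $L=n/k$. Every $r$-pass assignment algorithm with ratio below 3 for the radius uses $\Omega(n^{2/(r+1)-\delta})$ bits. So does every exact algorithm for any $\ell_p$ objective.*

**Theorem 9.** *Fix $r\ge1$ and $p\in[1,\infty]$, and assume exact arithmetic on costs. An optimal balanced assignment can be found in $r$ passes with $k^{O(1)}n^{2/(r+1)}\log n$ words.*

With two centers and $L=n/2$, exact assignment is median selection, whose exponent is $1/r$ [18]. Thus logarithmically many centers make the problem strictly harder for every $r\ge2$.

### 5.1 Encoding pointers by full clusters

Let $b$ be an even constant. Pointers are vectors $a\in\mathbb F_2^{b\ell}$, split into $\ell$ blocks $a^1,\dots,a^\ell$ of length $b$. There are $m=2^{b\ell}$ of them.

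A *feature* is a condition $\langle\chi,a^t\rangle=\beta$, where $t\in[\ell]$, $\chi\in\mathbb F_2^b$ and $\beta\in\mathbb F_2$. There are $D=\ell2^{b+1}$ features. A *term* is a set of features, and $a$ satisfies a term if it satisfies all its features.

The next lemma combines Fourier inversion with the usual block decomposition of parity. Counts of satisfied conjunctions also encode information in the lower bounds of [16].

**Lemma 10.** *For every $\phi:\mathbb F_2^{b\ell}\to\{0,1\}$ there are an integer $c\ge0$ and a multiset of at most $2^\ell m^{3/2}$ terms, such that every $a$ satisfies exactly $c+m\phi(a)$ of the terms.*

*Proof.* Write $m\phi(a)=\sum_\chi z_\chi(-1)^{\langle\chi,a\rangle}$, where $\chi$ ranges over $\mathbb F_2^{b\ell}$. The coefficients $z_\chi$ are integers. Parseval's identity gives $\sum z_\chi^2\le m^2$, so $c:=\sum|z_\chi|\le m^{3/2}$.

For a suitable bit $\beta_\chi$,
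$$z_\chi(-1)^{\langle\chi,a\rangle}=2|z_\chi|\cdot\mathbf 1[\langle\chi,a\rangle=\beta_\chi]-|z_\chi|.$$
The event in brackets is a disjoint union of $2^{\ell-1}$ terms, one for each choice of block parities with sum $\beta_\chi$. Take $2|z_\chi|$ copies of each. □

*Proof of Theorem 8.* Take pointer chasing with $h=r$, a Boolean last table, and a separate player for each step.

**The metric.** The centers form layers $0,\dots,r$. Each layer $j<r$ has one center for each feature. Layer $r$ has two centers, for the conditions "the bit is 0" and "the bit is 1". Thus $k=rD+2$. Call a center in layer $j$ *blocked* if $a_j$ satisfies its condition.

A point is specified by a nonempty set of *close* centers. It is at distance 1 from these and at distance 3 from the others. Distinct centers are at distance 2, as are distinct points. This is a metric.

**The input.** Set
$$\Lambda=D2^\ell\sqrt m,\qquad G_r=1,\qquad G_j=m\Lambda^{r-1-j}\ \ (j<r),\qquad L=2G_0.$$

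For a center $v$ in layer $j\ge1$, let $\phi_v(a)$ indicate whether $f_j(a)$ satisfies $v$. Player $j$ chooses a multiset $\mathcal T_v$ of terms and an integer $c_v\ge0$, such that every $a$ satisfies exactly $c_v+G_j\phi_v(a)$ of the terms:

- For $j<r$, take $G_j/m$ copies of the multiset from Lemma 10.
- For $j=r$, take $c_v=0$. For each $a$ with $\phi_v(a)=1$, include the term consisting of all features that $a$ satisfies.

In both cases, layer $j$ uses at most $G_{j-1}$ terms in total. In particular, $c_v+G_j\le L$.

For each term in $\mathcal T_v$, player $j$ creates a *link*. This is a point close to $v$ and to the centers of that term in layer $j-1$. The player also creates $L-c_v-G_j$ *fillers*, which are close only to $v$. Player 0 creates $L$ fillers for each blocked center of layer 0, and $L-G_0$ for each other center of that layer.

The stream begins with a *test point*, close to the two centers of layer $r$. The points of players $r,r-1,\dots,0$ follow, in this order.

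**Feasible assignments.** Say that a point is *forced on* a center $v$ of layer $j$ if it is a filler of $v$, or a link of $v$ whose term is satisfied by $a_{j-1}$. Exactly $L$ points are forced on $v$ if it is blocked, and exactly $L-G_j$ otherwise.

An assignment of radius 1 exists. Send the forced points to their centers. Every other link of layer $j$ is close to an unblocked center of layer $j-1$, whose $G_{j-1}$ free places suffice for all such links. Send the test point to the unblocked center of layer $r$. Player 0 can therefore pad the stream to $n=kL$ points, using points close to every center.

Conversely, consider any balanced assignment of radius below 3. We show by induction that every blocked center is filled by the points forced on it. This is clear in layer 0. A forced link of a center $v$ in layer $j$ is close only to $v$ and to blocked centers of layer $j-1$. Those are already full, so the link goes to $v$.

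The test point must therefore go to the unblocked center of layer $r$, and its label reveals $a_r$. An optimal assignment for any $\ell_p$ objective has radius 1, so it reveals $a_r$ as well.

**The bound.** Fix the algorithm's coins so that it succeeds with probability at least $2/3$. Each player writes the memory state and the current stream position, using $s+O(\log n)$ bits. The label of the test point is determined by the state after pass $r$.

For $j<r$, end phase $j$ just before player $j$ speaks in pass $j+1$. Let phase $r$ be the remainder. Player $j$ is silent in phase $j$, so Lemma 1 gives
$$\tfrac23\le\tfrac12+r\sqrt{r(r+1)(s+O(\log n))/m}.$$

On the other hand,
$$n=2kD^{r-1}m^{(r+1)/2+(r-1)/b},\qquad k,D=O(\log m).$$
Hence $s=\Omega(m)$ as $\ell$ grows. Choosing $b$ large in terms of $r$ and $\delta$ proves the theorem. □

### 5.2 A space-efficient exact algorithm

We prove Theorem 9 to show that the exponent in Theorem 8 cannot be raised. The method is the sampling approach of Floyd and Rivest [9]. Tokuyama and Nakano [22] give related randomized algorithms for transportation with few centers.

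Let $c(x,v)=d(x,v)^p$. For $p=\infty$, treat $p$ as arbitrarily large, so that sums are compared lexicographically. Number the points and the centers, and add an infinitesimal multiple of the product of their numbers to $c(x,v)$. For $u\ne v$, the differences $c(x,v)-c(x,u)$ are now distinct over all $x$.

We maintain a set of $N$ *active* points, initially all of $V$. The other points have fixed centers that agree with some optimal solution, and they leave residual capacities $L_v$. Put
$$\eta=\frac{n^{-1/(r+1)}}{5k^3},\qquad z=\Theta(k\eta^{-2}\log n).$$
Each pass computes $N$ and the $L_v$, and draws $z$ independent samples from the active points. If $N\le z$, the pass stores all active points and we finish exactly. Otherwise $\eta N\ge k$, and we proceed as follows.

**Prices.** An *orthant* is a set of active points defined, for one center $u$, by a strict or weak lower bound on each difference $c(x,v)-c(x,u)$. There are at most $k(n+1)^{k-1}$ orthants. Give each sample weight $N/z$. By Hoeffding's inequality, with high probability the sample estimates the size of every orthant within $\eta N$.

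Solve the fractional assignment problem on the sample with capacities $L_v+2\eta N$, and let $\pi_v\ge0$ be optimal dual prices. Let $\sigma(x)$ minimize $c(x,v)+\pi_v$, breaking ties by index. Let $n_v$ be the number of active points with $\sigma(x)=v$.

By complementary slackness, the fractional load of $v$ lies between the estimated numbers of points that strictly prefer $v$ and that weakly prefer $v$. These two orthants differ in fewer than $k\le\eta N$ points. So $n_v$ is within $2\eta N$ of the fractional load, and

$$n_v\le L_v+4\eta N,\qquad\text{and}\qquad n_v\ge L_v\ \text{ whenever }\pi_v>0.\tag{3}$$

**Few points move.** Let $\sigma^*$ be an optimal residual assignment that differs from $\sigma$ on the fewest points. Draw an arc from $\sigma(x)$ to $\sigma^*(x)$ for each point on which they differ. Moving a point along an arc from $u$ to $v$ raises its cost by at least $\pi_u-\pi_v$.

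There is no directed cycle, since undoing one would preserve the loads and not raise the cost. The arcs thus decompose into paths from centers that lose load to centers that gain load.

If such a path runs from $u$ to $v$, then $n_v<L_v$, so $\pi_v=0$ by (3). Undoing the path would not raise the cost, so $u$ must be full under $\sigma^*$. By (3), there are at most $B=4k\eta N$ paths. Hence at most $B$ points leave any center.

Order $\sigma^{-1}(u)$ by $c(x,v)-c(x,u)$. If $x$ moves from $u$ to $v$, then all earlier points also leave $u$, since otherwise a swap lowers the cost. So $x$ is among the first $\lfloor B\rfloor$ points of this order.

**Pruning.** For each pair $u\ne v$, keep active the shortest prefix of this order whose estimated size is at least $B+2\eta N$. If there is no such prefix, keep all of $\sigma^{-1}(u)$.

A prefix is a difference of two nested orthants, so its size is estimated within $2\eta N$. The chosen prefix therefore contains every point that moves from $u$ to $v$, and it has at most $B+4\eta N+1$ points. Fix all points outside these prefixes according to $\sigma$. The number of active points falls to at most
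$$k(k-1)(4k+5)\eta N\le n^{-1/(r+1)}N.$$

After $r-1$ passes, at most $n^{2/(r+1)}\le z$ points are active, and pass $r$ stores them. The stored samples and counts determine all prices and prefixes. Later passes, including the labeling pass, can therefore recompute the status of each point. This proves Theorem 9. □
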